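# Which Credit-Sharing Rule Leaves Room for Fair Compensation in Data Markets?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data market can guarantee each seller a minimum expected payment by randomizing over the datasets it uses. What it can guarantee depends on its credit-sharing rule, which earlier work takes as given. We ask which rule the market should adopt. We assume monotone submodular accuracies and consider budget-balanced, cross-monotone rules. The *stretch* of a rule is the worst-case factor by which it falls short of payment thresholds that some rule could have met. With $m$ sellers, the Shapley share has stretch $(1+o(1))\,m/\ln m$, and we find the exact value for every $m$. The best additive rule has stretch $\Theta(\sqrt m)$. The best symmetric rule has stretch exactly $\sum_{k\le m}(\sqrt k-\sqrt{k-1})^2=\frac14\ln m+O(1)$, attained by the egalitarian rule of Dutta and Ray. No rule defined on an unbounded population of potential sellers does better than $\Omega(\log m/\log\log m)$. The two polynomial lower bounds use thresholds of exponentially different sizes. Every upper bound comes with a polynomial-time bi-criteria algorithm.

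**CCS Concepts:** Theory of computation → Algorithmic game theory.

**Keywords:** Data marketplace; fairness; Shapley share; egalitarian rule

## 1 INTRODUCTION

ML systems are often trained on data from many owners. A data market sells the resulting accuracy to buyers and passes the revenue to the sellers through a credit-sharing rule, most often the Shapley share [1, 19]. Joseph, Song, and Ray Chaudhury [13] observed that the choice of datasets then determines who gets paid, even among choices that earn the same revenue. They give each seller $j$ a threshold $\tau_j$ and define Fair-Revenue-Max, the problem of maximizing revenue while meeting every threshold. They prove that it is NP-hard and give an $\tilde O(\log m)$ bi-criteria approximation for submodular accuracies. The notation hides a logarithm of the buyers' willingness to pay.

That guarantee is measured against what the given rule permits. However, the rule can itself make modest thresholds infeasible. Using one seller's data dilutes the credit of the others, and the market can undo this only by leaving datasets out some of the time. In this paper, we ask *which rule a market should commit to before it knows the thresholds*.

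### 1.1 Our Contributions

**The Rule Selection Problem.** We consider rules that distribute all of the revenue and are *cross-monotone*: using additional datasets never raises the share of a dataset already in use. Thresholds are *affordable* if no group of sellers asks for more than its data would earn alone. These are exactly the thresholds that some rule can meet (Proposition 4). The *stretch* of a rule is the smallest $\eta$ such that, in every market with $m$ sellers and submodular accuracies, all affordable thresholds can be met up to a factor $\eta$.

Two further axioms single out the Shapley share. *Symmetry* requires interchangeable sellers to be paid equally. *Additivity* requires the payment for a sum of two tasks to be the sum of the payments. We determine what each axiom costs. Let

$$\alpha_m=\int_0^1\prod_{k=1}^{m-1}\Big(1+\frac tk\Big)\,dt,\qquad \lambda_m=\sum_{k=1}^m\big(\sqrt k-\sqrt{k-1}\big)^2 .$$

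| Axioms required | Best stretch | Rule giving the upper bound |
|---|---|---|
| Symmetry and additivity | exactly $\alpha_m\sim m/\ln m$ | Shapley |
| Additivity | $\Theta(\sqrt m)$ | forward–backward |
| Symmetry | exactly $\lambda_m\sim\frac14\ln m$ | egalitarian |
| Neither | between $\Omega(\log m/\log\log m)$ and $\lambda_m$ | egalitarian |

For a thousand sellers, $\alpha_m>140$ while $\lambda_m<3$. The *egalitarian rule* [5] divides revenue as evenly as possible without paying any group more than it would earn alone. The *forward–backward rule* averages marginal contributions along one fixed order of the sellers and its reverse.

**Computational Results.** We first establish limits that hold regardless of running time.

**Theorem 1.** *Consider budget-balanced, cross-monotone rules and markets with $m$ sellers and monotone submodular accuracies. Already with one buyer type:*

*(a) every symmetric rule has stretch at least $\lambda_m$;*

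*(b) every additive rule has stretch at least $\sqrt m/(4e)$;*

*(c) every symmetric and additive rule has stretch at least $\alpha_m$;*

*(d) every rule defined on an unbounded population of potential sellers has stretch $\Omega(\log m/\log\log m)$.*

Parts (a)–(c) hold on any fixed set of $m$ sellers. In part (d), the hard market chooses which $m$ sellers take part. We then match (a) and (c) exactly, and (b) up to a constant.

**Theorem 2.** *Suppose that we are given value oracles for monotone submodular accuracies, any number of buyer types, and affordable thresholds $\tau$. Let $V$ be the maximum revenue without fairness constraints. In polynomial time, one can compute an allocation with expected revenue at least $V/\eta$ that pays each seller $j$ at least $\tau_j/\eta$ in expectation, where*

*(a) $\eta=\lambda_m$ under the egalitarian rule;*

*(b) $\eta=\sqrt{8m}$ under the forward–backward rule;*

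*(c) $\eta=\alpha_m$ under the Shapley share.*

Changing the rule thus strengthens the guarantee of [13] in three ways. The factor $\lambda_m$ has no dependence on money. It applies to thresholds that are feasible under *any* rule. Finally, revenue is compared with the unconstrained optimum.

Theorem 1(c) does not contradict [13], because its thresholds are affordable but infeasible under the Shapley share. The thresholds in Theorem 1(b) and (c) differ by exponential factors, and Remark 10 shows that this is necessary for a polynomial bound with one buyer type.

### 1.2 Related Work

The market model comes from [1, 13]. Bhaskara et al. [2] use lotteries over datasets in a data exchange and obtain a logarithmic welfare approximation, with an additive error in balance, for a given cross-monotone rule. Neither [2] nor [13] optimizes over rules. Rules have been compared in cost sharing, where Moulin and Shenker [17] show that the Shapley share *minimizes* the worst-case efficiency loss among cross-monotone methods. Our criterion ranks it far from the best.

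The closest technical work is in scheduling. The egalitarian rule coincides with proportional fairness on a polymatroid, and paying thresholds resembles finishing jobs. Lindermayr, Liu, and Megow [14] prove that proportional fairness is $O(\log m)$-competitive for makespan with $m$ jobs. Their analysis gives $32H_m$, where $H_m$ is the harmonic number. Shmoys, Wein, and Williamson [20] prove an $\Omega(\log m)$ lower bound; see [11] for a recent account. The logarithmic order in Theorems 1(a) and 2(a) is therefore anticipated by these works, and our instance for Theorem 1(a) is a smooth version of that in [20]. The exact value $\lambda_m$ needs a different argument, which also determines the scheduling ratio of proportional fairness (Remark 9).

We use several classical ideas. These are airport games [15], partitions into monotone subsequences [3, 7], the first-moment bound for increasing subsequences [10], and the use of Ramsey's theorem to make a procedure order-invariant [18]. Pairing a permutation with its reverse is known as antithetic sampling in Shapley estimation [16].

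## 2 PRELIMINARIES

**Rules.** Potential sellers are identified by natural numbers. A *game* $(S,f)$ consists of a finite set $S\subset\mathbb N$ and a monotone submodular function $f$ on its subsets, with $f(\emptyset)=0$. We write $f(j\mid A)=f(A\cup\{j\})-f(A)$, $y(A)=\sum_{j\in A}y_j$, and $[k]=\{1,\dots,k\}$.

A *rule* $\psi$ assigns to every game nonnegative shares $\psi_j(S,f)$, $j\in S$, that sum to $f(S)$. For $T\subseteq S$, $\psi(T,f)$ denotes the shares in the restricted game, with zero for sellers outside $T$. We require cross-monotonicity:
$$\psi_j(S,f)\le\psi_j(T,f)\qquad\text{for } j\in T\subseteq S.$$
Summing over $j\in T$ gives
$$\sum_{j\in T}\psi_j(S,f)\le f(T)\qquad\text{for }T\subseteq S.\tag{1}$$

A rule is *symmetric* if two sellers get equal shares whenever swapping them leaves the game unchanged. It is *additive* if $\psi(S,f+g)=\psi(S,f)+\psi(S,g)$.

Paying each seller her marginal contribution along a fixed order is an additive rule, by submodularity. So is any average of such rules [21]. The Shapley share $\mathrm{Sh}$ averages over all orders. The forward–backward rule $\mathrm{FB}$ averages over the increasing and decreasing orders of the identifiers.

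**Markets.** There is a set $M$ of $m$ sellers, and there are $n$ buyer types. Type $i$ has a monotone submodular accuracy $u_i$ with $u_i(\emptyset)=0$ and pays $\mu_i$ per unit of accuracy. Put $v_i=\mu_iu_i$ and $v=\sum_i v_i$.

As in [2], an *allocation* gives each type a probability distribution $x_i$ over subsets of $M$. Seller $j$ is paid $\sum_{i,S}x_{iS}\,\psi_j(S,v_i)$ in expectation. The revenue is the sum of these payments, and its maximum is $V=v(M)$. Thresholds $\tau\ge0$ are *affordable* if $\tau(T)\le v(T)$ for all $T\subseteq M$. The *stretch* of $\psi$ is the infimum of the $\eta$ such that, for every market with $m$ sellers and every affordable $\tau$, some allocation pays at least $\tau/\eta$.

**Polymatroids.** For a game $(M,f)$, let $P(f)=\{y\ge0: y(T)\le f(T)\text{ for all }T\subseteq M\}$. A *base* is a point of $P(f)$ with $y(M)=f(M)$. For an order $\sigma$ of $M$, the *marginal vector* $y^\sigma(f)$ gives each seller her marginal contribution to her predecessors in $\sigma$.

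**Fact 3** ([6, 9]). *Marginal vectors are bases. Given a value oracle for $f$, one can test in polynomial time whether $\tau\in P(f)$. If so, one can find a distribution $\omega$ on polynomially many orders with $\tau\le\sum_\sigma\omega_\sigma y^\sigma(f)$.*

**Proposition 4.** *Thresholds are affordable if and only if some rule and some allocation meet them.*

*Proof.* By (1) and monotonicity, a group $T$ never receives more than $v(T)$. Conversely, take $\omega$ from Fact 3 for $f=v$. Average marginal contributions over $\omega$, placing sellers outside $M$ last in increasing order. Under this rule, giving $M$ to every buyer pays $\sum_\sigma\omega_\sigma\sum_i y^\sigma(v_i)=\sum_\sigma\omega_\sigma y^\sigma(v)\ge\tau$. ∎

**The two constants.** Since $(\sqrt k-\sqrt{k-1})^2=(\sqrt k+\sqrt{k-1})^{-2}$, we have $\frac14H_m\le\lambda_m\le1+\frac14H_{m-1}$.

The integrand defining $\alpha_m$ is at least $m^t$, and it equals $(1+o(1))\,m^t/\Gamma(1+t)$ uniformly on $[0,1]$. The integral concentrates near $t=1$. Hence $\alpha_m\sim m/\ln m$, and $\alpha_m\ge(m-1)/\ln m$ for $m\ge2$.

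We will use the Adams–Bashforth coefficients
$$c_0=1,\qquad c_k=\int_0^1\frac{t(t+1)\cdots(t+k-1)}{k!}\,dt .$$

**Lemma 5.** *The $c_k$ are positive and non-increasing, $\sum_{k<m}c_k=\alpha_m$, and*
$$\sum_{r=0}^k\frac{c_{k-r}}{r+1}=1\qquad\text{for all }k\ge0.\tag{2}$$

*Proof.* Consecutive integrands have ratio $(t+k)/(k+1)\in(0,1]$ for $t\in(0,1]$. The generating function is
$$C(z)=\int_0^1(1-z)^{-t}dt=\frac{z}{-(1-z)\ln(1-z)}.$$
Multiplying by $-\ln(1-z)/z=\sum_r z^r/(r+1)$ gives $1/(1-z)$, which proves (2). Finally, $\sum_{k<m}c_k$ is the coefficient of $z^{m-1}$ in $C(z)/(1-z)=\int_0^1(1-z)^{-t-1}dt$, and this coefficient is $\alpha_m$. ∎

## 3 LIMITS OF CREDIT-SHARING RULES

We prove Theorem 1. Each instance has one buyer type with $v=f$. Taking $\mu=f(M)$ keeps its accuracy in $[0,1]$. We repeatedly use the following certificate, which follows by averaging over the allocation:

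$$\text{if }\tau\in P(f),\ w\ge0,\text{ and }\sum_{j\in S}w_j\psi_j(S,f)\le F\text{ for all }S,\text{ then the stretch is at least }\frac{w\cdot\tau}{F}.\tag{3}$$

### 3.1 Symmetric Rules

*Proof of Theorem 1(a).* Label the sellers $1,\dots,m$. Let $f(S)=\sqrt{|S|}$ and $\tau_j=\sqrt j-\sqrt{j-1}$. This is a marginal vector, so it is affordable. A symmetric rule pays $1/\sqrt{|S|}$ to each member of $S$. With $w=\tau$,
$$\sum_{j\in S}w_j\psi_j(S,f)=\tau(S)/\sqrt{|S|}\le1 .$$
Since $w\cdot\tau=\lambda_m$, the claim follows from (3). ∎

### 3.2 Additive Rules

Fix an additive rule $\psi$. For nonempty $A$, let $q(A)$ be its division of the game on $A$ in which every nonempty set has value 1. Then $q(A)$ is a probability vector, and $q_j(A)\le q_j(A')$ for $j\in A'\subseteq A$. Given an order of $M$, let $S_{\ge j}$ be the members of $S$ that do not precede $j$.

**Lemma 6.** *Fix an order of $M$ and weights $\beta\ge0$. If $\sum_{j\in S}\beta_j\,q_j(S_{\ge j})\le F$ for all $S\subseteq M$, where $F>0$, then $\psi$ has stretch at least $\beta(M)/F$.*

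*Proof.* Label the sellers $1,\dots,m$ along the order. Let $f_k(S)=1$ if $S_{\ge k}\neq\emptyset$, and $f_k(S)=0$ otherwise. For an integer $B\ge2$, let $f=\sum_{k=1}^m B^kf_k$ and $\tau_j=B^j$. This $\tau$ is the marginal vector of the order, so it is affordable.

Suppose that $S_{\ge k}\ne\emptyset$. In the game $(S,f_k)$, sellers outside $S_{\ge k}$ get nothing, by (1). The others get at most their shares in $q(S_{\ge k})$, by cross-monotonicity. Both vectors sum to 1, so $\psi(S,f_k)=q(S_{\ge k})$. By additivity, for $j\in S$,
$$\psi_j(S,f)=\sum_{k\le j}B^kq_j(S_{\ge k})\le B^j\Big(q_j(S_{\ge j})+\frac1{B-1}\Big).$$
Applying (3) with $w_j=\beta_jB^{-j}$ bounds the stretch below by $\beta(M)\big/\big(F+\frac{\beta(M)}{B-1}\big)$. Let $B\to\infty$. ∎

*Proof of Theorem 1(c).* Symmetry makes $q(A)$ uniform. Label the sellers $1,\dots,m$ and take $\beta_j=c_{j-1}$. For $S=\{j_1<\dots<j_s\}$ we have $j_r\ge r$, so Lemma 5 gives
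$$\sum_{j\in S}\beta_jq_j(S_{\ge j})=\sum_{r=1}^s\frac{c_{j_r-1}}{s-r+1}\le\sum_{r=1}^s\frac{c_{r-1}}{s-r+1}=1.$$
Since $\beta(M)=\alpha_m$, Lemma 6 completes the proof. ∎

*Proof of Theorem 1(b).* Choose the order of $M$ uniformly at random. For an integer $t\ge1$, call a set $A$ *$t$-heavy* if $q_j(A_{\ge j})>1/(t+1)$ for every $j\in A$. Subsets of a $t$-heavy set are $t$-heavy.

A probability vector has at most $t$ entries above $1/(t+1)$. Choosing the elements of a fixed $s$-set from first to last, we see that at most $t^s$ of its $s!$ orders make it $t$-heavy. Take $s=\lceil2e\sqrt{mt}\,\rceil$. The probability that some $s$-set is $t$-heavy is at most
$$\binom ms\frac{t^s}{s!}\le\Big(\frac{e^2mt}{s^2}\Big)^s\le4^{-s}\le4^{-5\sqrt m}.$$
For $t>m$ there are no $s$-sets, and $m\,4^{-5\sqrt m}<1$. We can therefore fix an order in which, for every $t$, all $t$-heavy sets have size at most $2e\sqrt{mt}$.

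Given $S$, let $A_t=\{j\in S:q_j(S_{\ge j})>1/(t+1)\}$. This set is $t$-heavy, since deleting sellers can only raise $q_j$. Every $a\in[0,1]$ satisfies $a\le\sum_{t:\,a>1/(t+1)}\frac1{t(t+1)}$. Thus
$$\sum_{j\in S}q_j(S_{\ge j})\le\sum_{t\ge1}\frac{|A_t|}{t(t+1)}\le2e\sqrt m\sum_{t\ge1}\frac1{\sqrt t\,(t+1)}\le4e\sqrt m .$$
The last step uses $\frac1{\sqrt t(t+1)}\le\frac2{\sqrt t}-\frac2{\sqrt{t+1}}$. Now apply Lemma 6 with all $\beta_j=1$. ∎

### 3.3 Arbitrary Rules

An arbitrary rule may favor sellers according to their identifiers. We find sellers among whom it can substantially favor only those near the two ends of the set in use. We then interleave tiers of thresholds so that the ends cannot serve many tiers at once.

*Proof of Theorem 1(d).* Assume $m\ge32$, and let $K\ge2$ be the largest integer with $2K^{2K}\le m$. Then $K=\Theta(\log m/\log\log m)$. Put $N_\ell=K^{2\ell}$, $\theta_\ell=K^{2\ell+1}$, and $\varepsilon=K^{-K-1}$. Let $f(S)=g(|S|)$ for the concave function
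$$g(s)=\sum_{k=1}^KK^{-k}\min(s,N_k).$$
Bounding the terms with $k<\ell$ and $k\ge\ell$ separately gives
$$g(s)\le2K^{\ell-1}+2sK^{-\ell}\qquad\text{for every }\ell\ge1.\tag{4}$$

*Choosing the sellers.* Color each $\theta_\ell$-subset of $\mathbb N$ by its share vector under $f$, listed by increasing identifier and rounded down to multiples of $\varepsilon$. There are finitely many colors. Applying the infinite Ramsey theorem for each $\ell\in[K]$ in turn, we obtain an infinite set $U$ on which all these colorings are constant.

Suppose that $S\subset U$ and that $j\in S$ has at least $\theta_\ell$ members of $S$ on each side. For every $r\le\theta_\ell$, some $\theta_\ell$-subset of $S$ has $j$ in position $r$. By cross-monotonicity, $\psi_j(S,f)$ is at most $\varepsilon$ plus the $r$-th share in a fixed $\theta_\ell$-subset of $U$. Averaging over $r$ and applying (4) with $\ell+1$ gives
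$$\psi_j(S,f)\le g(\theta_\ell)/\theta_\ell+\varepsilon\le4K^{-\ell-1}+\varepsilon.\tag{5}$$

*Choosing the thresholds.* For $\ell\in[K]$, create a tier $L_\ell$ of $N_\ell$ sellers with *locations* $1/N_\ell,2/N_\ell,\dots,1$. Assign identifiers from $U$ in increasing order of location, breaking ties arbitrarily. This uses at most $2K^{2K}\le m$ sellers. Pad the market with worthless sellers whose thresholds are zero. By cross-monotonicity, using them never helps the others, so we ignore them.

For $j\in L_\ell$, set $\tau_j=w_j=K^{-\ell}$. Then $w\cdot\tau=K$. The thresholds are affordable because $\tau(T)=\sum_\ell K^{-\ell}|T\cap L_\ell|\le g(|T|)$.

*Bounding the payments.* Fix a nonempty set $S$. Let $T_\ell$ be the members of $S\cap L_\ell$ that are among the first $\theta_\ell$ or the last $\theta_\ell$ sellers of $S$. For $0\le\ell\le K$, let $\xi_\ell$ be the location of the seller of $S$ in position $\min(\theta_\ell,|S|)$.

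A tier-$\ell$ seller among the first $\theta_\ell$ is either among the first $\theta_{\ell-1}=N_\ell/K$ or has a location in $[\xi_{\ell-1},\xi_\ell]$. The number of such sellers is therefore at most $N_\ell/K+(\xi_\ell-\xi_{\ell-1})N_\ell+1$. Dividing by $N_\ell$ and summing over $\ell$ gives at most 3. The same holds at the other end, so $\sum_\ell|T_\ell|/N_\ell\le6$.

Bound the total payment to $T_\ell$ by (1) and (4), and the payments to the rest of $S\cap L_\ell$ by (5). This yields
$$\sum_{j\in S}w_j\psi_j(S,f)\le\sum_{\ell=1}^K\Big(\frac2K+\frac{2|T_\ell|}{N_\ell}+\frac4K+\varepsilon K^\ell\Big)\le19 .$$
By (3), the stretch is at least $K/19$. ∎

## 4 APPROXIMATION ALGORITHMS

We prove Theorem 2. A *cover* of a vector $y$ in the game $(M,f)$ is a family of weights $p_S\ge0$ with $\sum_Sp_S\,\psi(S,f)\ge y$. Its *cost* is $\sum_Sp_S$.

**Lemma 7.** *Suppose that, for every game $(M,f)$ and order $\sigma$, a cover of $y^\sigma(f)$ of cost at most $\eta$ can be found in polynomial time. Then the conclusion of Theorem 2 holds with this $\eta$.*

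*Proof.* Use Fact 3 to find $\omega$ with $\tau\le y:=\sum_\sigma\omega_\sigma y^\sigma(v)$. For each $i$ and each $\sigma$ in the support of $\omega$, normalize a cover of $y^\sigma(v_i)$ to a distribution. If its cost is zero, use any distribution. The result pays at least $y^\sigma(v_i)/\eta$.

Let $x_i$ be the $\omega$-mixture of these distributions. Since $\sum_iy^\sigma(v_i)=y^\sigma(v)$, the allocation pays at least $y/\eta\ge\tau/\eta$. Its revenue is at least $y(M)/\eta=V/\eta$. ∎

### 4.1 The Egalitarian Rule

**Fact 8** ([4, 5, 8, 12]). *Every game $(S,f)$ has a unique base $\mathrm{Eg}(S,f)$ of minimum Euclidean norm, and it can be computed in polynomial time. Every set $A=\{j\in S:\mathrm{Eg}_j(S,f)\le t\}$ receives exactly $f(A)$. The map $\mathrm{Eg}$ is cross-monotone.*

By uniqueness, $\mathrm{Eg}$ is a symmetric rule. We need its proportional fairness property. If $y\in P(f)$ and $y_j>0$ for all $j\in S$, then
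$$\sum_{j\in S}\frac{y_j}{\mathrm{Eg}_j(S,f)}\le|S|.\tag{6}$$

To verify this, let $t_1<\dots<t_h$ be the distinct shares, and let $A_a$ be the set of sellers with share at most $t_a$. We have $t_1|A_1|=f(A_1)\ge y(A_1)>0$, so all shares are positive. The vector of reciprocal shares is a nonnegative combination of the indicators of the $A_a$. On each $A_a$, the total of $y$ is at most $f(A_a)$, which is the total of $\mathrm{Eg}(S,f)$. Replacing $y$ by $\mathrm{Eg}(S,f)$ therefore does not decrease the left side of (6), and turns it into $|S|$.

*Proof of Theorem 2(a).* We cover any $y\in P(f)$ by **serving everyone who is still owed money**. Start with $S=\{j:y_j>0\}$. Increase $p_S$ until some seller in $S$ has received exactly $y_j$. Remove one such seller and repeat. There are at most $m$ phases, and each requires one evaluation of $\mathrm{Eg}$.

Let $d\le m$ be the initial size of $S$, and assume $d\ge1$. Relabel the sellers so that the sets used are $[d],[d-1],\dots,[1]$. Write $p_k=p_{[k]}$, $r^k_j=\mathrm{Eg}_j([k],f)$, and $T=\sum_kp_k$. By construction, $y_j=\sum_{l\ge j}p_lr_j^l$.

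Substituting this into (6) for $S=[k]$ gives
$$\sum_{l}p_l\sum_{j\le\min(k,l)}\frac{r^l_j}{r^k_j}\le k .$$
Multiply by $p_k/k$, sum over $k$, and symmetrize in $k$ and $l$:
$$T\ \ge\ \sum_{k,l}p_kp_l\sum_{j\le\min(k,l)}\frac12\Big(\frac{r^l_j}{k\,r^k_j}+\frac{r^k_j}{l\,r^l_j}\Big)\ \ge\ \sum_{k,l}p_kp_l\,\frac{\min(k,l)}{\sqrt{kl}} .$$
The second inequality is AM–GM, and it eliminates the shares.

Put $z_j=\sum_{k\ge j}p_k/\sqrt k$. The right side above equals $\sum_jz_j^2$. Moreover, $T=\sum_j(\sqrt j-\sqrt{j-1})\,z_j$, by telescoping. The Cauchy–Schwarz inequality now gives
$$T^2\le\lambda_d\sum_jz_j^2\le\lambda_m T .$$
Thus the cover has cost $T\le\lambda_m$, and Lemma 7 applies. ∎

**Remark 9.** The bound on $T$ uses only (6). This inequality is the first-order condition for maximizing $\sum_{j\in S}\log r_j$ over any downward-closed polytope of rate vectors. If jobs of sizes $y$ can be finished in unit time, then $y$ lies in that polytope. Hence proportional fairness is $\lambda_m$-competitive for makespan when all $m$ jobs are released at time zero. The instance of Section 3.1 shows that this ratio is exact.

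### 4.2 The Forward–Backward Rule

*Proof of Theorem 2(b).* List the identifiers in the order $\sigma$. We first recall why this sequence splits into at most $\lfloor\sqrt{2m}\rfloor$ monotone subsequences [3].

We show by induction that a sequence of fewer than $(t+1)(t+2)/2$ distinct numbers splits into at most $t$ monotone subsequences. The case $t=0$ is trivial. If there is an increasing subsequence of length $t+1$, remove it and apply the claim for $t-1$. Otherwise, group the terms by the length of the longest increasing subsequence ending at them. There are at most $t$ groups, and each is decreasing. The value $t=\lfloor\sqrt{2m}\rfloor$ suffices for $m$ terms, and the procedure takes polynomial time.

On each part $S$, one of the two orders used by $\mathrm{FB}$ agrees with $\sigma$. In that order, the predecessors of $j$ in $S$ form a subset of its predecessors in $\sigma$. By submodularity, $\mathrm{FB}_j(S,f)\ge\frac12y_j^\sigma(f)$ for all $j\in S$. Giving each part weight 2 yields a cover of cost at most $\sqrt{8m}$, and Lemma 7 applies. ∎

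Averaging $\mathrm{FB}$ over all numberings of the sellers gives the Shapley share. Its advantage comes from letting the market choose datasets after the numbering is fixed.

### 4.3 The Shapley Share

*Proof of Theorem 2(c).* Label the sellers $1,\dots,m$ along $\sigma$, and let $y=y^\sigma(f)$. Fix $j\le k$. In a uniformly random order of $[k]$, seller $j$ precedes all of $j+1,\dots,k$ with probability $1/(k-j+1)$. In that event, her marginal contribution is at least $f(j\mid[j-1])=y_j$. Hence
$$\mathrm{Sh}_j([k],f)\ge \frac{y_j}{k-j+1}.$$
Set $p_{[k]}=c_{m-k}$ for $k\in[m]$. By (2), seller $j$ receives at least
$$y_j\sum_{k=j}^m\frac{c_{m-k}}{k-j+1}=y_j .$$
The cost is $\alpha_m$ by Lemma 5, and Lemma 7 applies. The algorithm never evaluates a Shapley share. ∎

**Remark 10.** Consider one buyer type with $v=f$ and affordable thresholds $\tau>0$, with minimum $\tau_{\min}$. Run the procedure of Section 4.1 on $\tau$ under an arbitrary rule, viewing cost as time. The unpaid total is at most $\tau(S)\le f(S)$, and it falls at rate $f(S)$. After time $\ln(\tau(M)/\tau_{\min})$, it is therefore at most $\tau_{\min}$. One more unit of time suffices, since $f(S)\ge\tau_{\min}$ for nonempty $S$. Thus every rule meets these thresholds within a factor $1+\ln(\tau(M)/\tau_{\min})$.

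If the thresholds are also equal, the egalitarian rule loses nothing. The smallest share in $\mathrm{Eg}(M,f)$ is $f(A)/|A|$ for some nonempty $A$, which is at least the common threshold. Using every dataset then meets all thresholds at full revenue.

## 5 SUMMARY AND FUTURE DIRECTIONS

This paper treats the credit-sharing rule of a data market as a design choice. For submodular accuracies and cross-monotone rules, additivity forces a polynomial loss in the worst case, and adding symmetry raises that loss from $\Theta(\sqrt m)$ to about $m/\ln m$. Symmetry alone forces a loss of exactly $\lambda_m$, which the egalitarian rule achieves. A market can also keep most of its Shapley payments: the symmetric rule $(1-\delta)\mathrm{Sh}+\delta\,\mathrm{Eg}$ has stretch at most $\lambda_m/\delta$ for every $\delta\in(0,1]$, by Theorem 2(a).

Several questions remain. For rules that satisfy neither axiom, our bounds differ by a factor of $\log\log m$. Our lower bound for such rules also needs a large population of potential sellers, and it would be interesting to prove it on a fixed set of $m$ sellers. The leading constant for additive rules is open. Finally, Proposition 4 relies on submodularity, so comparing rules for complementary datasets will require a different benchmark.
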